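\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{assume}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathcal{F}(a,b)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{A Sparsity Barrier for Learned Nonlinear Regression\\
without False Positives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for unfolded thresholding networks usually rest on the absence of false positives. For the nonlinear network NLISTA, such a guarantee is known with weights that depend on the unknown signal. We determine how much of it survives when one set of weights must serve all signals. If the largest and smallest slopes of the link function have ratio $\kappa$ close to one, the largest sparsity $s$ that can be guaranteed is of order $(\kappa-1)^{-2}$, however small the coherence and however many measurements are taken. Above this level there are instances on which every network without false positives outputs zero at every depth. Below it, the optimal worst-case contraction factor for small signals is of order $(\kappa-1)\sqrt{s}$. Moreover, every non-affine link with slopes bounded away from zero and infinity, including $2z+\cos z$, forces depth $(s/\log s)^{1/4}$ on an orthonormal cosine dictionary. The lower bounds do not restrict the size or structure of the weights.
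\end{abstract}

\section{Introduction}

We study the recovery of an $s$-sparse vector $x^*\in\R^n$ from
\begin{equation}\label{model}
y=f(Ax^*)+\varepsilon ,
\end{equation}
where the dictionary $A\in\R^{m\times n}$ and the element-wise link $f$ are known. We take $\varepsilon=0$ throughout. Our lower bounds therefore hold for every noise class that contains zero.

For the identity link, LISTA \cite{gregor} turns iterative soft thresholding into a network with trainable weights. Chen et al.~\cite{chen} proved that a single choice of weights gives linear convergence on all bounded $s$-sparse signals when $\mu(2s-1)<1$, where $\mu$ is the coherence of $A$. Their thresholds ensure that no iterate has a \emph{false positive}, that is, a nonzero entry outside the support of $x^*$. The analyses of ALISTA \cite{alista}, GLISTA \cite{glista} and Hybrid ISTA \cite{hybrid} use the same property. The closest earlier lower bound is that of Liu et al.~\cite{alista}. For the identity link, it excludes superlinear convergence without false positives, provided the layer matrices satisfy an additional singular value condition.

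For nonlinear links, iterative thresholding has been analysed by Yang et al.~\cite{yang} and recently by Chen and Maleki \cite{maleki}, without requiring the absence of false positives. Song et al.~\cite{song} introduced the unfolded network NLISTA and extended the argument of \cite{chen} to it. The weights in their proof give no false positives and the contraction factor $\mu(2s-1)$, whatever the link. However, these weights are built from the slopes of $f$ between $Ax^{(t)}$ and $Ax^*$, so they change with $x^*$. A trained network has one set of weights for all signals. Their theorem leaves open whether such a network can have the same guarantee.

We show that it cannot, and we find the order of the best guarantee that it can have. The link imposes a limit on the sparsity that persists at coherence zero. The limit resembles the restricted isometry threshold $1/\sqrt{s+1}$ for orthogonal matching pursuit \cite{moshen,mo}, and we borrow from those works the use of a flat $s$-sparse vector in dimension $s+1$. The hard matrix in \cite{mo} is invertible, so a learned weight would undo it. In our examples the distortion comes from the link and varies with the signal, and no choice of weights removes it.

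\section{Algorithm Description}

Let $\eta(u,\theta)=\sign(u)\max\{|u|-\theta,0\}$. Starting from $x^{(0)}=0$, NLISTA \cite{song} computes
\begin{equation}\label{layer}
\begin{gathered}
r^{(t)}=\nabla f(Ax^{(t)})\big(y-f(Ax^{(t)})\big),\qquad
\gamma^{(t)}=1/\max\{1,\|r^{(t)}\|_2\},\\
x^{(t+1)}=\eta\big(x^{(t)}+\gamma^{(t)}{W^{(t)}}^{\T}r^{(t)},\ \theta^{(t)}\big).
\end{gathered}
\end{equation}
Here $\nabla f(z)=\operatorname{diag}(f'(z))$, and the step size has been absorbed into $W^{(t)}$. We also consider two variants. The \emph{unclipped} variant sets $\gamma^{(t)}=1$, and the \emph{ungated} variant omits the factor $\nabla f(Ax^{(t)})$. Statements refer to \eqref{layer} unless a variant is named.

A \emph{network} is a sequence of matrices $W^{(t)}\in\R^{m\times n}$ and thresholds $\theta^{(t)}\ge0$. It may depend in any way on $f$, on $A$ and on the signal class $\Omega$, but not on $x^*$. A finite network is extended by layers with $W^{(t)}=0$ and $\theta^{(t)}=0$. We call a network \emph{clean} if
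\[
\supp x^{(t)}\subseteq\supp x^*\qquad\text{for all }x^*\in\Omega\text{ and all }t .
\]
The thresholds in \cite[Theorem 1]{song} are chosen to enforce this inclusion. We measure a network by
\[
E_t=\sup_{x^*\in\Omega}\|x^{(t)}-x^*\|_2 .
\]

All our lower bounds follow signals whose iterates are still zero. For such a signal the vector $\gamma^{(t)}r^{(t)}$ does not depend on $t$, and we denote it by $\rho(x^*)$. It is the projection of $f'(0)(f(Ax^*)-f(0))$ onto the unit ball. Writing $W_j$ for the $j$th column of $W$, we have, whenever $x^{(t)}=0$,
\begin{equation}\label{test}
x_j^{(t+1)}=0\quad\Longleftrightarrow\quad
\big|{W_j^{(t)}}^{\T}\rho(x^*)\big|\le\theta^{(t)} .
\end{equation}
A clean network must satisfy this inequality for signals with $x_j^*=0$. We show that it is then forced to satisfy it for some signals with $x_j^*\neq0$.

\section{Convergence Analysis}

We fix the problem class, state four lemmas, and then give an upper bound followed by the lower bounds. All proofs are in the supplementary material.

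\begin{assume}
The signal belongs to $\Omega=\{x\in\R^n:\|x\|_\infty\le c_x,\ \|x\|_0\le s\}$. The columns of $A$ have unit norm, and $\mu=\max_{i\ne j}|A_i^\T A_j|<1$.
\end{assume}

\begin{assume}
For some $0<a\le b$, the link belongs to $\F=\{f\in C^1(\R):a\le f'\le b\}$.
\end{assume}

The first assumption is that of \cite{song}, and the second covers all the links tested there. Put
\[
\kappa=\frac ba,\qquad \delta=\frac{b-a}{b+a},\qquad
\bar\delta=\frac{b^2-a^2}{b^2+a^2}\le2\delta .
\]

\begin{lemma}\label{pad}
Enlarge $A$ by appending zero rows and then arbitrary unit columns. Any lower bound on $E_t$ that holds for all clean networks for $A$ also holds for the enlarged dictionary. If $A$ has orthonormal columns, the enlarged dictionary can have any sufficiently large number $m$ of rows, at least $m^2$ columns, and coherence $O(\sqrt{(\log m)/m})$.
\end{lemma}

Thus the lower bounds stated below for orthonormal columns also hold when $s\ll m\ll n$, with $\mu s$ as small as desired.

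\begin{lemma}\label{freeze}
Let $X\subseteq\Omega$. Suppose that the vectors $\rho(x)$, $x\in X$, agree up to sign, and that for every $j$ some $x\in X$ has $x_j=0$. Then every clean network has $x^{(t)}=0$ for all $x^*\in X$ and all $t$.
\end{lemma}

\begin{lemma}\label{interp}
Let $z_1<\dots<z_p$, and let $w_1,\dots,w_p$ satisfy $a<(w_{i+1}-w_i)/(z_{i+1}-z_i)<b$ for all $i<p$. Then some $C^\infty$ link $f\in\F$ has $f(z_i)=w_i$ for all $i$.
\end{lemma}

The last lemma concerns the \emph{cosine dictionary} of order $n$, the DCT-IV matrix
\[
A_{kj}=\sqrt{\frac2n}\,\cos\frac{\pi(2k-1)(2j-1)}{4n},\qquad 1\le k,j\le n .
\]
We use only that it is orthogonal and that $0<|A_{kj}|\le\sqrt{2/n}$. Absolute values of vectors are taken element-wise.

\begin{lemma}\label{witness}
There is an absolute constant $c>0$ with the following property. For the cosine dictionary of any order $n\ge3$, there is a finite set $X\subset[-1,1]^n$ such that for all $j$ and all $u\in\R^n$,
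\[
\max_{x\in X,\ x_j=0}\ \max\Big\{\big|u^\T Ax\big|,\ \big|u^\T|Ax|\big|\Big\}\ \ge\ c\|u\|_1 .
\]
\end{lemma}

With a linear link, the weight $u=A_j$ gives no response to signals with $x_j=0$. Lemma~\ref{witness} says that after a kink is added to the link, every weight responds to such signals in proportion to its $\ell_1$ norm.

We begin with what signal-independent weights can achieve. Part (i) adapts the induction of \cite{chen} to the link and to the clipping factor $\gamma^{(t)}$.

\begin{theorem}\label{upper}
(i) Suppose that
\[
q:=3\mu s+(1+\mu s)(\sqrt s+3)\bar\delta<1 .
\]
Then some clean network satisfies $E_t\le\sqrt s\,c_x\big(\frac{1+q}2\big)^t$ for all $t$. If $a^2\sqrt s\,c_x\le1$, it satisfies $E_t\le\sqrt s\,c_xq^t$. The same holds for the ungated variant with $\delta$ and $a$ in place of $\bar\delta$ and $a^2$.

(ii) If $\mu=0$, then for every $s$ some network, not necessarily clean, satisfies $E_t\le\sqrt s\,c_x\big(1-\frac1{4\kappa^4}\big)^t$ for all $t$.
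\end{theorem}

Part (i) requires $\delta\sqrt s$ to be bounded even when $\mu=0$. Our main result shows that this is necessary.

\begin{theorem}\label{barrier}
Suppose that $\delta\sqrt s>1$. There are a dictionary with $s+1$ orthonormal columns and a number $c_0$ such that, for each $c_x\ge c_0$, there is a $C^\infty$ link $f\in\F$ for which every clean network has
\[
E_t\ge\sqrt s\,c_x\qquad\text{for all }t .
\]
The same holds for the ungated variant.
\end{theorem}

The value $\sqrt s\,c_x$ is the error of the estimator that always returns zero. On the same instance, Theorem~\ref{upper}(ii) gives linear convergence once false positives are allowed.

Let $s^*$ be the largest sparsity for which every $f\in\F$, every dictionary with $\mu=0$ and every $c_x$ admit a clean network with $E_t\to0$. As $\kappa\downarrow1$, Theorems~\ref{upper} and~\ref{barrier} give
\begin{equation}\label{threshold}
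\frac{1-o(1)}{(\kappa-1)^2}\ \le\ s^*\ \le\ \frac{4+o(1)}{(\kappa-1)^2}.
\end{equation}
For the ungated variant the two bounds meet, and $s^*=(4+o(1))/(\kappa-1)^2$.

The link in Theorem~\ref{barrier} is constructed for the purpose. Failure at every depth also occurs for many familiar links.

\begin{theorem}\label{natural}
Let $f\in\F$, and suppose that $\lim_{z\to+\infty}f(z)/z$ exists and differs from $f'(0)$. Then there are $s$, $c_x>0$ and a dictionary with orthonormal columns for which every clean network has $E_t\ge c_x$ for all $t$.
\end{theorem}

The zero pattern needed here is closely related to the antidistinguishability of quantum states. The proof uses the circulant criterion of Johnston, Russo and Sikora \cite[Theorem 5.1]{jrs}, in a real and perturbation-stable form that we verify directly. The vectors $\one-\mathbf e_i$ used for Theorem~\ref{barrier} also appear in \cite[Example 3.3]{jrs}.

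Theorems~\ref{barrier} and~\ref{natural} use clipping, and their instances have very large $m$ and $c_x$. The next two theorems need neither feature. The first shows that the contraction factor in Theorem~\ref{upper}(i) has the right order.

\begin{theorem}\label{rate}
There is an absolute constant $C$ such that the following holds. Let $a<b$, $s\ge2$ and $b^2\sqrt s\,c_x\le1$, and let $A$ be the cosine dictionary of order $s+1$. For every $T$ there is a $C^\infty$ link $f\in\F$ for which every clean network, clipped or unclipped, has
\[
E_t\ \ge\ \sqrt s\,c_x\Big(\frac{\delta\sqrt s}{C+\delta\sqrt s}\Big)^t\qquad\text{for all }t\le T .
\]
\end{theorem}

The link is a smooth interpolant of a leaky ReLU. Suppose in addition that $8\delta\sqrt s<1$. In the worst case over $f\in\F$ and dictionaries with $\mu=0$, the best clean network of depth $t$ then has
\[
\Big(\frac{\delta\sqrt s}{C+1}\Big)^t\ \le\ \frac{E_t}{\sqrt s\,c_x}\ \le\ \big(8\delta\sqrt s\big)^t .
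\]
Song et al.\ observed slower convergence for larger $\sup|f'|$. These bounds show that, for clean networks, the governing quantity is the slope ratio combined with $\sqrt s$.

The last theorem applies to each non-affine link separately.

\begin{theorem}\label{every}
Let $f\in\F$ be non-affine. There are $c_f,C_f,s_f>0$, depending only on $f$, such that the following holds. Let $s\ge s_f$ and $c_x\ge C_f\sqrt{\log s}$, and let $A$ be the cosine dictionary of order $s+1$. Then every clean network, clipped or unclipped, has
\[
E_t\ge c_f\sqrt s\qquad\text{for all }t\le(s/\log s)^{1/4}.
\]
\end{theorem}

For comparison, take $c_x=C_f\sqrt{\log s}$. Theorem~\ref{upper} brings the error below $c_f\sqrt s$ in $O(\log\log s)$ layers if the link is replaced by an affine one, or if false positives are allowed.

\section{Examples}

We apply the results to the links tested in \cite{song}. Their main link is $f(z)=2z+\cos z$. For this link, the condition $\mu(2s-1)<1$ is insufficient already at $s=1$. Put $F=f-f(0)$, and let $z_0\in(-\pi,0)$ solve $F(z_0)=-F(\pi)$. The vectors $z^1=(2\pi,\pi)$ and $z^2=(-2\pi,z_0)$ are not parallel, and $F(z^2)=-F(z^1)$. Take $A_i=z^i/\|z^i\|_2$ and $c_x=\sqrt5\,\pi$. Lemma~\ref{freeze} applies to the signals $\|z^i\|_2\mathbf e_i$, where $\mathbf e_i$ is the $i$th basis vector. Hence every clean network has $E_t\ge c_x$ for all $t$.

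That dictionary is highly coherent. At coherence zero, Theorem~\ref{every} applies to all four links in Table~\ref{tab}. Theorem~\ref{natural} applies to $z+\tanh z$, and to $2z+\cos(z+\varphi)$ whenever $\sin\varphi\ne0$.

\begin{table}[h]
\centering
\caption{Slope bounds of the links in \cite{song}, and the sparsities at which Theorem~\ref{barrier} applies to the corresponding class $\F$.}
\label{tab}
\begin{tabular}{cccc}
\toprule
$f(z)$ & $(a,b)$ & $\delta$ & sparsity\\
\midrule
$2z+\cos z$ & $(1,3)$ & $0.5$ & $s\ge5$\\
$10z+\cos 2z$ & $(8,12)$ & $0.2$ & $s\ge26$\\
$10z+\cos 3z$ & $(7,13)$ & $0.3$ & $s\ge12$\\
$10z+\cos 4z$ & $(6,14)$ & $0.4$ & $s\ge7$\\
\bottomrule
\end{tabular}
\end{table}

The experiments in \cite{song} use about $50$ nonzero entries. No convergence condition for clean networks that involves only $\mu$, $s$, $a$ and $b$, and that is preserved when $\mu$ decreases, can cover that setting. This does not conflict with the reported errors, which are averages for particular Gaussian dictionaries and for networks that need not be clean.

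\section{Conclusion}

We have determined, up to constant factors, the worst-case sparsity limit and the small-signal contraction factor of NLISTA with signal-independent weights and no false positives. Both are set by the link even at coherence zero. A general theory that goes beyond this limit must allow false positives or use more about the instance than its coherence and slope bounds. Two questions remain open: closing the factor of four in \eqref{threshold}, and finding the best exponent in Theorem~\ref{every}.

\newpage
\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Proofs of Lemmas \ref{pad}, \ref{freeze} and \ref{interp}}

\begin{proof}[Proof of Lemma \ref{pad}]
Run a clean network for the enlarged dictionary on signals supported on the original columns. The iterates are supported there too, so $r^{(t)}$ vanishes on the new rows. Deleting the new rows and columns from each $W^{(t)}$ therefore gives a clean network for $A$ with the same errors on these signals.

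For the second claim, append $m^2$ columns with independent uniform entries $\pm m^{-1/2}$. By Hoeffding's inequality, each new inner product exceeds $4\sqrt{(\log m)/m}$ in absolute value with probability at most $2m^{-8}$. There are $O(m^4)$ such products, so a union bound applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{freeze}]
Suppose that $x^{(t)}=0$ throughout $X$, and fix $j$. Cleanliness gives the inequality in \eqref{test} for a member of $X$ with $x_j=0$. Its left side is the same for all members of $X$. Hence $x_j^{(t+1)}=0$ throughout $X$, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{interp}]
On each $[z_i,z_{i+1}]$, choose a smooth function with values in $[a,b]$ that equals $(a+b)/2$ near the endpoints and has integral $w_{i+1}-w_i$. This is possible because the required mean lies in $(a,b)$. Extend by $(a+b)/2$ outside $[z_1,z_p]$, and let $f$ be the primitive with $f(z_1)=w_1$.
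\end{proof}

\section{Proof of Lemma \ref{witness}}

\begin{proof}
Spencer's theorem \cite{spencer} gives an absolute constant $K_0$ such that every $M\in[-1,1]^{n\times n}$ admits a vector $\sigma\in\{\pm1\}^n$ with $\|M\sigma\|_\infty\le K_0\sqrt n$. For $J\subseteq\{1,\dots,n\}$, apply it to $\sqrt{n/2}\,A^\T\operatorname{diag}(\one_J)$. We obtain $z^J$ with $|z^J|=\one_J$ and $\|A^\T z^J\|_\infty\le K:=\sqrt2K_0$.

Let $x^{J,j}$ be $A^\T z^J/K$ with its $j$th entry replaced by zero. Then $\|Ax^{J,j}-z^J/K\|_\infty\le\sqrt{2/n}$. Given $u$, one of the sets $J=\{i:u_i>0\}$ and $J=\{i:u_i<0\}$ has $|u^\T\one_J|\ge\|u\|_1/2$. For this set,
\[
\big|u^\T|Ax^{J,j}|\big|\ge\Big(\frac1{2K}-\sqrt{\frac2n}\Big)\|u\|_1 .
\]
This proves the lemma with $c=1/(4K)$ for $n\ge32K^2$.

Finitely many pairs $(n,j)$ remain. For each, it suffices to find finitely many $x$ with $x_j=0$ such that the vectors $Ax$ and $|Ax|$ span $\R^n$, since the maximum in the lemma is then a norm of $u$. The columns $A_i$ with $i\ne j$ span $A_j^\perp$. Since $n\ge3$, the column $A_j$ has two entries $\alpha,\alpha'$ of the same sign. Let $z$ have entries $\alpha',-\alpha$ in those positions and zeros elsewhere. Then $A_j^\T z=0$ and $A_j^\T|z|\ne0$. Adding $x=A^\T z$, which has norm at most one, completes the spanning set.
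\end{proof}

\section{Proof of Theorem \ref{upper}}

\begin{proof}
Write $e=x^*-x^{(t)}$ and $e^+=x^*-x^{(t+1)}$, and omit the other layer indices. Norms are Euclidean. By the mean value theorem, $r=DAe$ for a diagonal matrix $D$ with entries in $[a^2,b^2]$. We maintain a bound $\|e\|\le R$ valid for all signals, starting from $R=\sqrt s\,c_x$, and choose each layer from $R$.

(i) Assume inductively that $e$ is supported on $S=\supp x^*$. Put
\[
d=\frac{a^2+b^2}2,\qquad L=\sqrt{1+\mu s},\qquad \ell=a^2\sqrt{1-\mu s},\qquad u=b^2L .
\]
Since $\|A_S^\T A_S-I\|\le\mu s$, we have $\ell\|e\|\le\|r\|\le u\|e\|$ and $\|r/d-Ae\|\le\bar\delta L\|e\|$. With $\alpha_1=\mu\sqrt s+\bar\delta L$ and $\alpha_2=\mu s+\bar\delta L^2$, it follows that
\begin{equation}\label{alphas}
|A_j^\T r|/d\le\alpha_1\|e\|\quad(j\notin S),\qquad
\|A_S^\T r/d-e_S\|\le\alpha_2\|e\| .
\end{equation}
Choose
\[
\beta=\max\{1,\ell R/2\},\qquad H=\min\{R,\beta/\ell\},\qquad W=\beta A/d,\qquad\theta=\alpha_1H .
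\]
Then $R/2\le H\le R$. Let $P=\beta\gamma\|e\|$. For $e\ne0$ we have $P=\beta\min\{\|e\|,\|e\|/\|r\|\}\le\beta/\ell$. If $\beta=1$, then also $P\le\|e\|\le R$. If $\beta>1$, then $H=\beta/\ell=R/2$. In all cases,
\[
\min\{\|e\|,(\ell/u)H\}\le P\le H .
\]
The upper bound and \eqref{alphas} show that the layer creates no false positive. The lower bound gives $\|e\|-P\le R-(\ell/u)H$. The difference $P-\|e\|$ can be positive only if $\beta>1$, and it is then at most $H=R-H$. Thresholding moves the vector on $S$ by at most $\sqrt s\,\theta$. Therefore
\[
\|e^+\|\le\big|\|e\|-P\big|+\alpha_2P+\sqrt s\,\alpha_1H
\le R-\Big(\frac\ell u-\alpha_2-\sqrt s\,\alpha_1\Big)H .
\]
We also have
\[
\frac\ell u=\frac{1-\bar\delta}{1+\bar\delta}\sqrt{\frac{1-\mu s}{1+\mu s}}\ge1-2\bar\delta-\mu s,
\qquad
\alpha_2+\sqrt s\,\alpha_1\le2\mu s+(1+\mu s)(\sqrt s+1)\bar\delta .
\]
So we may replace $R$ by $R-(1-q)H\le\frac{1+q}2R$. If $a^2R\le1$, then $H=R$ and the new bound is $qR$. In the ungated variant the entries of $D$ lie in $[a,b]$, and the same proof applies.

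(ii) Take $\theta=0$ and $W=\beta A$ with $\beta=\max\{b^{-2},R/(4\kappa^2)\}$. Put $\omega=\beta\gamma$. Then $e^+=(I-\omega A^\T DA)e$ and $\omega\|r\|\le\beta$.

If $\omega>b^{-2}$, then $\beta=R/(4\kappa^2)$ and $\|e\|\le\|r\|/a^2\le\kappa^2\beta=R/4$. Hence $\|e^+\|\le\|e\|+\beta\le R/2$.

If $\omega\le b^{-2}$, then $\|e^+\|\le(1-\omega a^2)\|e\|$. When $\gamma=1$, we have $\omega a^2=\kappa^{-2}$. When $\gamma<1$, we have $\omega a^2\|e\|=\beta a^2\|e\|/\|r\|\ge R/(4\kappa^4)$. In every case $\|e^+\|\le\big(1-\frac1{4\kappa^4}\big)R$.
\end{proof}

\section{Proof of Theorem \ref{barrier}}

\begin{proof}
Put $n=s+1$ and $\delta_0=s^{-1/2}<\delta$. We construct $n$ signals, each vanishing at a different coordinate, whose observations are parallel.

\emph{The dictionary.} The polytope $\{\xi\in[-\delta_0,\delta_0]^n:\sum_i\xi_i=1\}$ contains $\one/n$, whose Euclidean norm is less than one. Each vertex has at least $s$ entries equal to $\pm\delta_0$, so it has norm at least one. By convexity and continuity, some $\xi$ in the polytope has $\|\xi\|_2=1$.

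Let $\xi^1,\dots,\xi^{n!}$ be its coordinate permutations, counted with multiplicity. Let $B$ have rows $\nu\xi^k$, where $\nu=((n-1)!)^{-1/2}$. The diagonal entries of $B^\T B$ equal $\|\xi\|_2^2=1$. The other entries equal $((\sum_i\xi_i)^2-\|\xi\|_2^2)/(n-1)=0$.

For an integer $L$ to be chosen, form $A$ by replacing row $k$ of $B$ with $L^{2nk}$ copies of $L^{-nk}\nu\xi^k$. Then $A^\T A=I$, and $A\one$ equals $L^{-nk}\nu$ on the $k$th group of rows.

\emph{The link.} For $1\le i\le n$, let $x^i=c_xL^{1-i}(\one-\mathbf e_i)\in\Omega$. On the $k$th group, $Ax^i$ equals
\[
z_{ik}=u_{ik}(1-\xi_i^k),\qquad\text{where }u_{ik}=c_x\nu L^{1-i-nk}.
\]
Prescribe $f(0)=0$ and $f(z_{ik})=hu_{ik}$, with $h=2ab/(a+b)$. Since $h/(1+\delta)=a$ and $h/(1-\delta)=b$, each slope $h/(1-\xi_i^k)$ from the origin lies in $(a,b)$.

The exponents $i+nk$ are distinct, so any two of the numbers $u_{ik}$ differ by a factor of at least $L$. For large $L$ the nodes $z_{ik}$ are therefore distinct. As $L\to\infty$, the slope between any two prescribed points tends to the slope from the origin to the larger one. These slopes do not depend on $c_x$. Fix $L$ so that they all lie in $(a,b)$, and take $f$ from Lemma~\ref{interp}.

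\emph{The iterates.} By construction,
\[
f(Ax^i)=hc_xL^{1-i}A\one\qquad(1\le i\le n).
\]
If $c_x\ge c_0:=L^s/\min\{a,a^2\}$, these vectors have norm at least one, with or without the factor $f'(0)$. Hence $\rho(x^i)=A\one/\sqrt n$ for all $i$, both for \eqref{layer} and for the ungated variant. Since $x^i_i=0$, Lemma~\ref{freeze} applies. It gives $E_t\ge\|x^1\|_2=\sqrt s\,c_x$.
\end{proof}

\section{Proof of Theorem \ref{natural}}

\begin{proof}
Subtracting a constant from $f$ does not change the iterates, so assume $f(0)=0$. Let $g=f^{-1}$ and $G(w)=g(w)/w$. Then $G(0+)=G_0>0$ and $G(+\infty)=\varrho G_0$, where $\varrho>0$ and $\varrho\ne1$.

\emph{A circulant matrix.} For odd $N\ge3$, put $\zeta=\varrho^{1/N}$ and $Z_{ki}=\zeta^{(k-i)\bmod N}$ for $0\le k,i<N$. The eigenvalues of $Z$ have moduli
\[
\sigma_l=\frac{|\varrho-1|}{|\zeta e^{2\pi\mathrm il/N}-1|}>0,\qquad0\le l<N .
\]
For fixed $l$, the ratio $\sigma_l/\sigma_0$ tends to $|\log\varrho|/|\log\varrho+2\pi\mathrm il|$ as $N\to\infty$. These limits have infinite sum. We can therefore fix $N$ with $\sigma_0<\sum_{l\ge1}\sigma_l$.

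Choose $\epsilon>0$ so small that the numbers $\tau_l=(\sigma_l^2-\epsilon)^{1/2}$ are positive and satisfy the same inequality. Choose $\varphi$ with $\cos\varphi=-\tau_0/\sum_{l\ge1}\tau_l$. Let $Y_1$ be the circulant matrix with eigenvalues $\tau_0$, $\tau_le^{\mathrm i\varphi}$ for $0<l<N/2$, and $\tau_le^{-\mathrm i\varphi}$ for $l>N/2$. It is real because $\tau_l=\tau_{N-l}$. Its trace is zero, so its diagonal is zero. Also $Y_1^\T Y_1=Z^\T Z-\epsilon I$.

\emph{The observations.} For positive integers $L$ and $M$, let $v$ have $ML^{4k}$ entries equal to $\zeta^kL^{-2k}$ for each $0\le k<N$. For $0\le i<N$, put
\[
\lambda_i=L^{2i-1},\qquad z^i=g(\lambda_iv),\qquad d_i=\sqrt M\,G_0\lambda_i\zeta^i .
\]
The vector $z^i/d_i$ is positive and constant on each group of entries. Its norm on the $k$th group is
\[
\zeta^{k-i}\,G\big(\zeta^kL^{2(i-k)-1}\big)/G_0 .
\]
As $L\to\infty$, this tends to $\varrho\zeta^{k-i}$ if $k<i$, and to $\zeta^{k-i}$ otherwise. In both cases the limit is $Z_{ki}$. Thus the Gram matrix $\Gamma$ of the vectors $z^i/d_i$ does not depend on $M$ and tends to $Z^\T Z$.

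\emph{The signals.} The matrix $Q=\Gamma-Y_1^\T Y_1$ tends to $\epsilon I$. Fix $L$ so that $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$. Then $Q=Y_2^\T Y_2$, where $Y_2$ has the rows
\[
|Q_{ij}|^{1/2}\big(\mathbf e_i+\sign(Q_{ij})\mathbf e_j\big)^\T\quad(i<j),
\qquad
\Big(Q_{ii}-\sum_{j\ne i}|Q_{ij}|\Big)^{1/2}\mathbf e_i^\T .
\]
Stack $Y_1$ and $Y_2$ into a matrix $Y$ with $n$ rows. Then $Y^\T Y=\Gamma$, every row of $Y$ contains a zero, and every column has at most $s=2N-1$ nonzero entries.

Fix $M\ge n$ so large that $a\lambda_0\|v\|_2\ge1$. The vectors $x^i=d_iY\mathbf e_i\in\R^n$ have the same Gram matrix as the vectors $z^i$, which lie in a space of dimension at least $n$. Hence some $A$ with orthonormal columns satisfies $Ax^i=z^i$ for all $i$. Now $f(Ax^i)=\lambda_iv$, so $\rho(x^i)=v/\|v\|_2$. Lemma~\ref{freeze} proves the theorem with $c_x=\max_i\|x^i\|_\infty$.
\end{proof}

\section{Proof of Theorem \ref{rate}}

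\begin{proof}
Let $n=s+1$ and $\phi(z)=z+\frac\delta2|z|$. Enlarge the set $X$ of Lemma~\ref{witness} so that it contains $\one$ and is closed under negation and under replacing entries by zero. It remains finite. Put $C=3\sqrt2/c$ and $p=\delta\sqrt s/(C+\delta\sqrt s)$. We claim that for all $u$ and $j$,
\begin{equation}\label{dominate}
p\max_{x\in X}|u^\T\phi(Ax)|\ \le\ M:=\max_{x\in X,\ x_j=0}|u^\T\phi(Ax)| .
\end{equation}
Comparing $x$ with $-x$ gives $|u^\T Ax|+\frac\delta2\big|u^\T|Ax|\big|\le M$ whenever $x\in X$ and $x_j=0$. Lemma~\ref{witness} then gives $\|u\|_1\le2M/(c\delta)$. For any $x\in X$, replacing $x_j$ by zero changes each entry of $\phi(Ax)$ by at most $\frac32\sqrt{2/n}$. Hence
\[
|u^\T\phi(Ax)|\le M\Big(1+\frac{3\sqrt2}{c\delta\sqrt n}\Big)\le\frac Mp ,
\]
which proves \eqref{dominate}.

Both slopes of $\frac{a+b}2\phi$ lie in $(a,b)$. By Lemma~\ref{interp}, some smooth $f\in\F$ agrees with this function at zero and at all entries of the vectors $c_xp^kAx$, for $x\in X$ and $0\le k\le T$.

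Let $X'$ consist of the members of $X$ that have a zero entry. For $x\in X'$, the signal $c_xp^kx$ belongs to $\Omega$. Its residual at the zero iterate has norm at most $b^2\sqrt s\,c_x\le1$, so it is not clipped. Since $\phi$ is positively homogeneous,
\[
\rho(c_xp^kx)=c_1p^k\phi(Ax),\qquad c_1=f'(0)c_x(a+b)/2 .
\]
We show by induction that $x^{(t)}=0$ on the signals $c_xp^kx$ with $x\in X'$ and $t\le k\le T$. This is true for $t=0$. Assume it for some $t<T$, fix $j$, and put $u=c_1p^tW_j^{(t)}$. Cleanliness on the signals with $k=t$ and $x_j=0$ gives $M\le\theta^{(t)}$. For $k\ge t+1$, inequality \eqref{dominate} gives $p^{k-t}|u^\T\phi(Ax)|\le\theta^{(t)}$. By \eqref{test}, this completes the induction. Taking $x=\one-\mathbf e_1$ and $k=t$ gives $E_t\ge\sqrt s\,c_xp^t$.
\end{proof}

\section{Proof of Theorem \ref{every}}

\begin{proof}
Assume $f(0)=0$, and let $g=f^{-1}$. Put
\[
n=s+1,\qquad\lambda=\sqrt{\log n},\qquad T=\lfloor(s/\log s)^{1/4}\rfloor .
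\]
Implied constants depend only on $f$, and $s$ is sufficiently large. Note that $T^2\lambda^2=O(\lambda\sqrt n)$. Fix a clean network. We construct nested sets of signals $X_0\subseteq\dots\subseteq X_T$ and show that $x^{(t)}=0$ on $X_{T-t}$.

\emph{Step 1: moving the mean of the observation without moving the mean of the signal.}
The function $w\mapsto w$ is not a linear combination of $1$, $g(w)$ and $w^2$. Indeed, $g$ is Lipschitz, so the coefficient of $w^2$ would have to vanish, and $g$ would then be affine. Point evaluations span the dual of any finite-dimensional space of functions. Hence there is a finitely supported signed measure $\chi$ with
\[
\int d\chi=\int g\,d\chi=\int w^2\,d\chi=0,\qquad\Delta:=\int w\,d\chi>0 .
\]
Let $w_1,\dots,w_N$ be its atoms. Let $\nu_0$ be the uniform law on the list $w_1,\dots,w_N,f(-\sum_ig(w_i))$, so that $\int g\,d\nu_0=0$. Scale $\chi$ so that $\nu_p=\nu_0+p\chi$ is a probability measure for all $|p|\le1$. For constants $m_0$ and $V>0$,
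\[
\int g\,d\nu_p=0,\qquad\int w^2\,d\nu_p=V,\qquad\int w\,d\nu_p=m_0+p\Delta .
\]
Let $R$ bound $|w|$ and $|g(w)|$ on the support of $\nu_0$.

\emph{Step 2: the laws.}
Put $K=16R$ and $k=\lceil(KT\lambda/\Delta)^2\rceil\le n$. Let $\|u\|_{(k)}$ be the Euclidean norm of the $k$ entries of $u$ that are largest in absolute value, and define
\[
\|u\|_*=\frac\Delta T\|u\|_1+K\lambda\|u\|_{(k)} .
\]
The remaining entries are at most $\|u\|_1/k$ in absolute value, so $\|u\|_2\le\|u\|_{(k)}+\|u\|_1/\sqrt k$. It follows that $K\lambda\|u\|_2\le\|u\|_*$.

For $0\le l\le T$, a \emph{law of level $l$} is the law of a vector $w=\zeta+h$ of the following form. The entries $\zeta_i\sim\nu_{p_i}$ are independent, with $|p_i|\le l/T$. The vector $h$ is deterministic and $k$-sparse, with $\|h\|_2\le lK\lambda$. A law of level $l-1$ also has level $l$. Optimizing over $p$ and $h$ gives
\begin{equation}\label{support}
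\max_{\text{laws of level }l}|u^\T\mathbb Ew|=|m_0u^\T\one|+l\|u\|_* .
\end{equation}
At every level, $\|h\|_1$ and $\|h\|_2^2$ are $O(T^2\lambda^2)=O(\lambda\sqrt n)$.

Let $\mathcal U$ be the set of columns of $W^{(0)},\dots,W^{(T-1)}$. Call a sample \emph{typical} for its law if
\begin{gather*}
\|A^\T g(\zeta)\|_\infty\le4R\lambda,\qquad
\big|\|\zeta\|_2^2-nV\big|\le4R^2\lambda\sqrt n,\\
|u^\T(w-\mathbb Ew)|\le4R\lambda\|u\|_2\le\tfrac14\|u\|_*\quad\text{for all }u\in\mathcal U .
\end{gather*}
These are at most $n+1+nT$ scalar conditions. By Hoeffding's inequality, each fails with probability at most $2n^{-8}$. Thus every law has a typical sample.

\emph{Step 3: the signals.}
Let $x(w,i)$ be $A^\T g(w)$ with its $i$th entry replaced by zero. Let $X_l$ consist of all $x(w,i)$ with $1\le i\le n$ and $w$ typical for a law of level $l$. For such $w$,
\[
\|A^\T g(w)\|_\infty\le4R\lambda+\sqrt{2/n}\,\|h\|_1/a=O(\lambda).
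\]
So $X_T\subseteq\Omega$ for a suitable $C_f$. The observation $y=f(Ax(w,i))$ satisfies $\|y-w\|_\infty=O(\lambda/\sqrt n)$, because the entries of $A_i$ are at most $\sqrt{2/n}$ in absolute value. Moreover,
\[
\|w\|_2^2=\|\zeta\|_2^2+2\zeta^\T h+\|h\|_2^2=nV+O(\lambda\sqrt n).
\]
Therefore $\|y\|_2=\sqrt{nV}+O(\lambda)$. In particular,
\begin{equation}\label{size}
\|x(w,i)\|_2\ge\|y\|_2/b\ge c_f\sqrt s,\qquad c_f=\sqrt V/(2b).
\end{equation}

We can now write $\rho(x(w,i))=c_1(1+\epsilon)y$, where $c_1>0$ does not depend on the signal and $\epsilon=O(\lambda/\sqrt n)$. With clipping, $\rho=y/\|y\|_2$ and $c_1=(nV)^{-1/2}$. Without clipping, $c_1=f'(0)$ and $\epsilon=0$. For any $u$, we have $\|u\|_1\le T\|u\|_*/\Delta$ and $|u^\T h|\le T\|u\|_*$. Hence
\begin{align*}
\big|u^\T\big((1+\epsilon)y-w\big)\big|
&\le(1+|\epsilon|)\|u\|_1\|y-w\|_\infty+|\epsilon|\big(R\|u\|_1+|u^\T h|\big)\\
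&=O(T\lambda/\sqrt n)\,\|u\|_*\ \le\ \tfrac14\|u\|_* .
\end{align*}
Together with typicality, this gives
\begin{equation}\label{close}
\big|u^\T\rho(x(w,i))/c_1-u^\T\mathbb Ew\big|\le\tfrac12\|u\|_*
\qquad\text{for all }u\in\mathcal U\text{ and all }i .
\end{equation}

\emph{Step 4: the induction.}
Clearly $x^{(0)}=0$ on $X_T$. Suppose that $x^{(t)}=0$ on $X_l$, where $l=T-t\ge1$. Fix $j$ and let $u=W_j^{(t)}$. Choose a law attaining the maximum in \eqref{support}, and a typical sample $w$ of it. The signal $x(w,j)$ lies in $X_l$ and has $j$th entry zero. Cleanliness, \eqref{test} and \eqref{close} give
\[
\theta^{(t)}/c_1\ \ge\ |m_0u^\T\one|+\big(l-\tfrac12\big)\|u\|_* .
\]
For every $x\in X_{l-1}$, equations \eqref{support} and \eqref{close} give
\[
|u^\T\rho(x)|/c_1\ \le\ |m_0u^\T\one|+\big(l-1+\tfrac12\big)\|u\|_*\ \le\ \theta^{(t)}/c_1 .
\]
Since $j$ was arbitrary, $x^{(t+1)}=0$ on $X_{l-1}$. Thus all iterates up to depth $T$ vanish on the nonempty set $X_0$, and \eqref{size} completes the proof.
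\end{proof}

\end{document}
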